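# Label-free transfer learning in Bayesian one-hidden-layer networks in the proportional limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the effective theory of transfer learning (TL) of Ingrosso, Pacelli, Rotondo and Gerace, the source labels reach the target through a renormalized source-target kernel. We prove that the same model has a second channel, which needs no source labels, and we bound its strength. We consider one-hidden-layer networks of width $N$, pre-trained at inverse temperature $\beta_s$ on $\alpha_sN$ examples whose labels have squared regularized kernel norm $o(N)$. For any activation bounded by one and any inputs, pre-training changes the kernel on a fixed number of target inputs by at most a factor $\sqrt{1+\alpha_s\beta_s}$ in either direction. The lower factor is optimal. For erf units and two-cluster source inputs, we characterize the law of the transferred weights exactly. Well-separated clusters give a sharp critical load. Above it, a network pre-trained to output zero learns $D$ hidden signs from one target example, which no learner can do without the source. At or below it, this fails for large $D$ at every source temperature. Here $N\to\infty$ is taken first: $\log\beta_s\gg D$ suffices, and $\log\beta_s\gtrsim D$ is necessary for every source in our class.

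## 1 Introduction

Pre-training matters most when target data are scarce, and it does not always need meaningful labels. Training on random labels already aligns first-layer weights with the input covariance and can speed up later training [1, 2].

Ingrosso, Pacelli, Rotondo and Gerace [3] described TL by coupling a Bayesian target network to a quenched sample of the source posterior. They work in the proportional limit, where the width and the number of examples diverge together, and build on kernel renormalization [4, 5]. A related construction describes continual learning [6]. In their theory the source labels act through a source-target kernel multiplied by a scalar order parameter. This raises two questions: (i) *can a source help when its labels carry no information?* (ii) *how large can that effect be for a target with only a few examples?*

To our knowledge, later work does not answer them. Within kernel renormalization, the second moments of the features move by only $O(1/N)$ [7]. The two-fluid theory [8] adds finitely many units that specialize on the training errors, and keeps the others prior-like. Adaptive-kernel theories [9, 10] let the kernel change shape through approximate, high-dimensional self-consistency equations. Mean-field scaling gives TL at infinite width [11], but it is a different parametrization.

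Two earlier ideas guide our approach. The determinant in the marginal likelihood is known to favor strongly correlated features in deep kernel learning [12]. The collapse of within-class variability [13] is known to help few-shot transfer [14].

Here we answer both questions rigorously in the one-hidden-layer model of [3], for source labels of subextensive kernel norm. We first show that such labels can be replaced by zeros, and we bound the transfer that remains. We then solve an example with erf units and clustered inputs. At low source temperature and above a critical load, the determinant alone turns almost every unit into a cluster detector. The result is one-shot transfer that no choice of the order parameters of [3] reproduces. All proofs are in the Appendix, and none uses replicas.

## 2 Single-instance formalism for label-free transfer

The source and target networks have the form
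$$\phi(x)=N^{-1/2}\sum_{k=1}^N v_k\,\sigma(w_k\cdot x),\qquad x\in\mathbb R^{N_0},$$
with standard Gaussian priors and loss $\frac12\sum_\mu(y_\mu-\phi(x_\mu))^2$. The usual factor $N_0^{-1/2}$ is absorbed in $x$, and $p$ denotes the prior of one $w_k$. We take $\sigma=\mathrm{erf}$ unless stated otherwise.

For $P$ examples, let $\Phi_{\mu k}=\sigma(w_k\cdot x_\mu)$ and $\hat K=\Phi\Phi^\top/N$. Integrating the readout at temperature $T=1/\beta$ gives the first layer $W$ the weight
$$z(W)=\det(1+\beta\hat K)^{-1/2}\exp\Big[-\tfrac12\,y^\top(\hat K+T)^{-1}y\Big].\tag{1}$$
The source posterior is $\Pi_y\propto z_s\,p^{\otimes N}$. We write $\Pi_0$ for the posterior with the same inputs and all labels set to zero.

The coupling $\frac\gamma2\|W'-W\|^2$ turns the prior of the target weights into
$$w'_k\sim\mathcal N\big(\eta w_k,(1-\eta)\mathbb 1\big),\qquad \eta=\gamma/(1+\gamma).$$
Thus $\gamma=0$ is training from scratch and $\gamma=\infty$ freezes the features. Up to a normalization that does not involve the target data, the Franz-Parisi free energy of [3] is
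$$f=\frac1N\,\mathbb E_{W\sim\Pi_y}\log\mathbb E\big[z_t(W')\,\big|\,W\big]\le0 .$$
The test error $\epsilon$ is the average of $(y-\phi_t(x))^2$ over both posteriors and the target data. The zero predictor has $\epsilon=1$ on labels $\pm1$.

### 2.1 Bounds in the proportional limit

We let $N\to\infty$ with $P_s/N\to\alpha_s\in(0,\infty)$ at fixed positive temperatures. Every other limit is taken afterwards. If the number $P_t$ of target examples is fixed, the target performs Gaussian-process regression (Appendix A) with the *transferred kernel*
$$K^W(x,x')=\frac1N\sum_k\mathbb E\big[\sigma(w_k'\cdot x)\,\sigma(w_k'\cdot x')\,\big|\,w_k\big].$$
Its prior mean $K_t$ is the kernel obtained with no source data. Let $K_s$ be the prior mean of the source matrix $\hat K$, and define
$$R=y_s^\top(K_s+T_s)^{-1}y_s,\qquad \kappa=\sqrt{1+\beta_sP_s/N}.$$
We call the source labels *subextensive* if $R=o(N)$. These are the labels that the infinite-width kernel fits at vanishing cost per example.

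**Theorem 1.** *Let $\sigma$ be measurable with $|\sigma|\le1$, and let the source inputs be arbitrary.*

*(a) At every finite size, $\Pi_y\le e^{\kappa^3R/2}\,\Pi_0$.*

*(b) Let the labels be subextensive and $\gamma\in[0,\infty]$. On any fixed number of target inputs, with probability tending to one,*
$$\kappa^{-1}K_t-o(1)\preceq K^W\preceq\kappa K_t+o(1).$$

*(c) For erf units and $\gamma=\infty$, the constant $\kappa^{-1}$ in (b) is optimal. If $\alpha_s>1$, the constant $\kappa$ cannot be lowered below $\sqrt{1+(\alpha_s-1)\beta_s}$.*

By (a), any property that holds with probability $1-e^{-cN}$ after pre-training on zeros also holds after pre-training on subextensive labels. Part (b) limits both positive and negative transfer from such sources. Part (c) shows that the change of kernel can be of order one.

## 3 TL on clustered tasks

A *cluster set* has inputs
$$x_\mu=c_\mu(\Delta e+\tau z_\mu),\qquad c_\mu=\pm1,\quad \Delta,\tau>0,$$
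where $e$ is a unit vector and the $z_\mu$ are unit vectors orthogonal to $e$. We assume three things about the Gram matrix $C=(z_\mu\cdot z_\nu)$:

- its operator norm is at most a constant $L$;
- its off-diagonal entries tend to zero uniformly;
- its spectral distribution converges to a law $\rho$, necessarily of mean one.

Orthonormal $z_\mu$ qualify. So do, almost surely, independent uniform $z_\mu$ when $P/N_0$ has a finite limit.

Write $w=ue+\xi$ with $\xi\perp e$. For a standard Gaussian $g$, define
$$m(u)=\mathbb E\,\sigma(\Delta u+\tau g),\qquad V(u)=\operatorname{Var}\sigma(\Delta u+\tau g),$$
$$q_1(u)=\big(\mathbb E\,g\,\sigma(\Delta u+\tau g)\big)^2,\qquad q_2=V-q_1 .$$
The pair $q=(q_1,q_2)$ splits the within-cluster variance of a unit into its linear and nonlinear parts. Zero labels are subextensive. So are the cluster labels $y=c$, because $K_s\succeq\mathbb E_p[m^2]\,cc^\top$ gives $R\le1/\mathbb E_p[m^2]$.

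For $Q\in[0,\infty)^2$ and $\bar Q\in\mathcal D=\{0\le\bar Q_1\le\bar Q_2\le\alpha\beta\}$, set
$$\Lambda(Q)=\alpha\int\log\big(1+\beta(Q_1\lambda+Q_2)\big)\,\rho(d\lambda),\qquad \Lambda^*(\bar Q)=\sup_{Q}\big[\Lambda(Q)-\bar Q\cdot Q\big].$$
With the source parameters, the action and the associated single-unit law are
$$S(\bar Q)=\Lambda^*(\bar Q)-2\log\mathbb E_p\big(1+\bar Q\cdot q(u)\big)^{-1/2},\qquad \mu_{\bar Q}(dw)\propto\frac{p(dw)}{\sqrt{1+\bar Q\cdot q(u)}}.\tag{2}$$
Since $S$ is lower semicontinuous, its minimizers on $\mathcal D$ form a nonempty compact set $\mathcal M$.

**Theorem 2.** *Consider a cluster source with subextensive labels. For each $\delta>0$ there is $c>0$ such that, for large $N$ and every measurable $\psi:\mathbb R^{N_0}\to[-1,1]$,*
$$\min_{\bar Q\in\mathcal M}\mathbb E_{\mu_{\bar Q}}\psi-\delta\;\le\;\frac1N\sum_k\psi(w_k)\;\le\;\max_{\bar Q\in\mathcal M}\mathbb E_{\mu_{\bar Q}}\psi+\delta$$
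*with $\Pi_y$-probability at least $1-e^{-cN}$.*

Pre-training therefore favors units that vary little within a cluster. This happens at every load and temperature, since $\Lambda^*(0)=\infty$ excludes $\bar Q=0$. For orthonormal noise at a given temperature, $\mathcal M$ is a single point for all but countably many $\alpha_s$ (Appendix C.4).

### 3.1 One-shot learning and the critical load

At low temperature a unit can stop transmitting noise in two ways. It can shrink its readout weight, or it can saturate on both clusters. The competition is decided by
$$A=\frac{1+4\tau^2}{2\Delta^2}.$$

**Theorem 3.** *(a) If $A<1$ and $\alpha_s>A$, then $u^2/(A\log\beta_s)\to1$ in $\mu_{\bar Q}$-probability as $\beta_s\to\infty$, uniformly over $\bar Q\in\mathcal M$.*

*(b) If $A>1$, or if $A<1$ and $\alpha_s\le A$, then the laws of $u$ under $\mu_{\bar Q}$, over all $\beta_s>0$ and $\bar Q\in\mathcal M$, form a tight family.*

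For $A<1$ the critical load is thus $\alpha_c=A$. The zero-temperature transition is a jump, since (b) includes $\alpha_s=\alpha_c$.

To measure the effect on transfer, hide $D$ signs in the cluster direction: $e=D^{-1/2}(s_1,\dots,s_D,0,\dots,0)$. In the *sign task*, the input is uniform among the first $D$ coordinate vectors, and the $j$-th has label $s_j$. For uniformly random signs, a learner that sees only $P_t$ target examples knows nothing about the unseen labels. Its error is at least $1-P_t/D$. This covers uncoupled networks of every width, prior and temperature.

**Theorem 4.** *Consider the sign task with $\alpha_s$, $P_t\ge1$, $\beta_t$ and $\gamma\in(0,\infty]$ fixed.*

*(a) Every source with subextensive labels, even one designed with knowledge of the signs, has*
$$\liminf_{N\to\infty}\epsilon\;\ge\;1-4\beta_tP_t\sqrt{\frac{\log\big(4D(1+\alpha_s\beta_s)\big)}{D}} .$$

*(b) Take a cluster source with subextensive labels in the regime of Theorem 3(a). If $\beta_s\to\infty$ and $D=o(\log\beta_s)$, then*
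$$\limsup_{N\to\infty}\Big|\epsilon-\frac1{1+\beta_tP_t}-\frac1{(1+\beta_tP_t)^2}\Big|\longrightarrow0 .$$

*(c) For such a source in the regime of Theorem 3(b), $\liminf_{N}\epsilon\ge1-o(1)$ as $D\to\infty$, uniformly in $\beta_s$.*

With $P_t=1$ and $\beta_t$ large, (b) gives arbitrarily small error from one example, although every source label may be zero. By (a), the exponentially low source temperature cannot be avoided by choosing another source in the class.

The effective theory of [3] cannot produce this behavior. For $y_s=0$, the only label-dependent term of its test loss is the error of a kernel predictor built from the two target kernels, $K_t$ and $K_{tt}$ in its notation. Both vanish between orthogonal inputs. That predictor is therefore zero on unseen inputs, whatever the order parameters.

### 3.2 Few-shot versus extensive target sets

The effect persists when $P_t/N\to\alpha_t\in(0,\infty)$. Let the target be a cluster set around the same $e$, with parameters $\Delta_t,\tau_t,\rho_t$ and labels $c_\mu$. Put $r^2=\eta^2+1-\eta$, and let $q'$ be the function $q$ for the parameters $(\Delta_t,r\tau_t)$. For a single-unit law $\mu$, define
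$$\mathcal F(\mu)=\max_{\bar Q\in\mathcal D_t}\Big\{\mathbb E_\mu\log\mathbb E\big[(1+\bar Q\cdot q'(u'))^{-1/2}\,\big|\,u\big]-\tfrac12\Lambda_t^*(\bar Q)\Big\},$$
where $u'\sim\mathcal N(\eta u,1-\eta)$.

**Theorem 5.** *Take this target, $\gamma\in[0,\infty]$, and a cluster source with subextensive labels.*

*(a) If $\mathcal M=\{\bar Q_s\}$, then $f\to\mathcal F(\mu_{\bar Q_s})$. With no source data, $f\to\mathcal F(p)<0$.*

*(b) In the regime of Theorem 3(a), $\lim_{\beta_s\to\infty}\liminf_N f=0$ for every $\gamma>0$. Uniqueness is not needed.*

The quantity $-Nf$ is the cumulative log-loss on the target set, in excess of that of a predictor that knows the labels. Part (b) says that label-free pre-training removes its whole extensive part. By contrast, for $y_s=0$ the transfer action of [3] is stationary at $Q_{st}=\bar Q_{st}=0$, where it does not depend on the source data.

## 4 Discussion and Conclusions

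Transfer in the proportional limit can be much stronger than scalar kernel renormalization allows. The cause in our example is a Gram eigenvalue of order $P$, produced by the clusters. Our proof shows that Gaussian equivalence remains valid *conditionally* on each unit's coordinate along that direction. Averaging over this coordinate first is the step that erases label-free transfer.

We do not treat labels with $R$ of order $N$, such as noisy labels, for which the channel of [3] and the condensation of [8] can also act. The value of $\alpha_c$ uses the Gaussian tail of erf, and we leave out the borderline case $A=1$. All statements concern equilibrium with one hidden layer, and the limit theorems give no rates in $N$. How large the effect is on image data remains to be measured.

# Appendix

## A Setting and notation

We use the Hoeffding and Azuma inequalities and the following facts about a function $F$ of a standard Gaussian vector [15]. First, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$. Second, if $F$ is $\ell$-Lipschitz, then
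$$\log\mathbb Ee^{F-\mathbb EF}\le\ell^2/2,\qquad \mathbb P(|F-\mathbb EF|>x)\le2e^{-x^2/2\ell^2}.$$
We also use the ridge identity
$$y^\top(\hat K+T)^{-1}y=\min_v\big\{|v|^2+\beta|y-\Phi v/\sqrt N|^2\big\}.\tag{3}$$
Since erf is odd, flipping the sign of an input together with its label leaves (1) unchanged. For cluster sets we may therefore take all $c_\mu=1$. In Appendices B to D we drop the subscript $s$.

**Fixed target sets.** Given $W'$, the target is a Gaussian process with the empirical kernel $K$ of its units. Its posterior error at $(x,y)$ is
$$\big(y-k^\top(K+T_t)^{-1}y_t\big)^2+K(x,x)-k^\top(K+T_t)^{-1}k,\tag{4}$$
where the inverse is on the training inputs and $k_\mu=K(x,x_\mu)$. For fixed $P_t$, $\beta_t$ and bounded labels, (4) is bounded and Lipschitz on positive semidefinite kernels with entries in $[-1,1]$.

Given $W$, the $w'_k$ are independent under the target prior, so each entry of $K-K^W$ has mean absolute value $O(N^{-1/2})$. The same holds under the target posterior, because $z_t$ lies between a positive constant and $1$. Hence the test error equals (4) evaluated at $K^W$, up to $o(1)$ uniformly in $W$.

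## B Removing the source labels

We prove Theorem 1(a,b). Let $\varphi(w)=(\sigma(w\cdot x_\mu))_\mu$, and let $\hat K_{-k}$ omit unit $k$. The determinant lemma gives
$$\det(1+\beta\hat K)=\det(1+\beta\hat K_{-k})\,(1+h),\qquad h=\tfrac1N\varphi(w_k)^\top(\hat K_{-k}+T)^{-1}\varphi(w_k).\tag{5}$$
Here $0\le h\le\beta P/N$. Under $\Pi_0$, the density of $w_k$ given all other units, relative to $p$, therefore lies in $[\kappa^{-1},\kappa]$. Averaging over $w_{k+1},\dots,w_N$ shows the same for its density $\pi_k$ given $w_1,\dots,w_{k-1}$.

Let $a=(K_s+T)^{-1}y$ and $b(w)=a\cdot\varphi(w)$. Then
$$\mathbb E_p[b\varphi]=y-Ta,\qquad R=\mathbb E_pb^2+T|a|^2 .$$
In (3), try $v_k=b(w_k)/(\sqrt N\pi_k(w_k))$. Under $\Pi_0$ we have $\mathbb E|v|^2\le\kappa\,\mathbb E_pb^2$.

The vector $\Phi v/\sqrt N$ is the average of the $N$ terms $b(w_k)\varphi(w_k)/\pi_k(w_k)$. Given the earlier units, each term has mean $y-Ta$ and second moment at most $\kappa P\,\mathbb E_pb^2$. Orthogonality of martingale differences gives
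$$\mathbb E_{\Pi_0}\,y^\top(\hat K+T)^{-1}y\le T|a|^2+\kappa(1+\beta P/N)\,\mathbb E_pb^2\le\kappa^3R .$$
The density $d\Pi_y/d\Pi_0$ is the exponential factor in (1) divided by its $\Pi_0$-mean. The factor is at most $1$, and its mean is at least $e^{-\kappa^3R/2}$ by Jensen's inequality. This proves (a).

For $0\le\psi\le1$, the successive conditional means of $\psi(w_k)$ under $\Pi_0$ lie in $[\kappa^{-1}\mathbb E_p\psi,\kappa\mathbb E_p\psi]$. Azuma's inequality and (a) give
$$\Pi_y\Big(\frac1N\sum_k\psi(w_k)\notin\big[\kappa^{-1}\mathbb E_p\psi-\delta,\ \kappa\mathbb E_p\psi+\delta\big]\Big)\le2e^{\kappa^3R/2-2N\delta^2}.\tag{6}$$
For $n$ target inputs, apply (6) to $\psi(w)=n^{-1}\mathbb E[(\sum_i\theta_i\sigma(w'\cdot x_i))^2\mid w]$, with $\theta$ in an arbitrarily fine finite net of the unit sphere of $\mathbb R^n$. This proves (b). ∎

## C Pre-training on a cluster set

**Proposition.** *Fix a cluster set with $P/N\to\alpha$. Let $w_k=u_ke+\xi_k$, with all $u_k,\xi_k$ independent. Each $\xi_k$ is standard Gaussian in $e^\perp$ and each $u_k$ has an arbitrary law. Uniformly in these laws and in $|\psi|\le1$,*
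$$\frac1N\log\mathbb E\frac{e^{\sum_k\psi(w_k)}}{\sqrt{\det(1+\beta\hat K)}}=\max_{\bar Q\in\mathcal D}\Big\{\frac1N\sum_k\log\mathbb E\frac{e^{\psi(w_k)}}{\sqrt{1+\bar Q\cdot q(u_k)}}-\frac{\Lambda^*(\bar Q)}2\Big\}+o(1).\tag{7}$$

The proof occupies C.1 and C.2. It uses kernel linearization, concentration of quadratic forms and Lindeberg replacement, familiar from [16–18], here applied conditionally on the $u_k$.

### C.1 Integrating the noise weights

*Centering.* Replace each column of $\Phi$ by $\tilde\varphi_k=\varphi(w_k)-m(u_k)\mathbf 1$. This is a rank-one change, so the singular values interlace. Both matrices have entries bounded by $2$. Hence the log-determinant changes by at most $\log(1+4\beta P)=o(N)$.

*Covariance.* Let $b_j(u)$ be the normalized Hermite coefficients of $g\mapsto\sigma(\Delta u+\tau g)$. By Mehler's formula, the covariance of $\tilde\varphi$ given $u$ is $\Sigma_{\mu\nu}=\sum_{j\ge1}b_j^2C_{\mu\nu}^j$. Put $\Sigma'(u)=q_1C+q_2\mathbb 1$. Then $\Sigma-\Sigma'$ has zero diagonal and off-diagonal entries bounded by $C_{\mu\nu}^2$. Therefore
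$$\|\Sigma-\Sigma'\|_F^2\le LP\max_{\mu\ne\nu}C_{\mu\nu}^2=o(N).$$

*Quadratic forms.* Fix $0\preceq G\preceq\beta$, and let $\bar h=\operatorname{Tr}(G\Sigma')/N\in[0,\beta P/N]$. By the last display, $h=\tilde\varphi^\top G\tilde\varphi/N$ has mean $\bar h+o(1)$. Since $|\sigma'|\le2$,
$$|\nabla_\xi h|^2\le16\tau^2L\beta^2|\tilde\varphi|^2/N^2,$$
so $\operatorname{Var}h=O(1/N)$. For a column with law $\mathcal N(0,\Sigma')$, the mean is $\bar h$ and the variance is $2\operatorname{Tr}[(G\Sigma')^2]/N^2=O(1/N)$. In both cases $\mathbb E|h-\bar h|\le\delta_N$, with $\delta_N\to0$ uniformly in $u$ and $G$.

*Replacement.* Replace the columns one at a time by vectors of law $\mathcal N(0,\Sigma'(u_k))$, drawn independently given $W$. Keep the factors $e^{\psi(w_k)}$. At step $k$, condition on $u_k$ and on all other units and columns.

By (5), the only remaining random factor is $e^{\psi(w_k)}(1+h)^{-1/2}$. For either type of column, its expectation is
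$$\mathbb E_{\xi_k}\big[e^{\psi(w_k)}\big](1+\bar h)^{-1/2}+O(\delta_N).$$
The first term is at least $e^{-1}/\kappa$. Each replacement thus multiplies the full expectation by $1+O(\delta_N)$, and all of them together by $e^{o(N)}$.

### C.2 Integrating the readout weights

For the matrix $\Phi$ of Gaussian columns, write $\det(1+\beta\Phi\Phi^\top/N)^{-1/2}=\mathbb E_ve^{-\beta|\Phi v|^2/2N}$. Given $v$ and $W$, the vector $\Phi v/\sqrt N$ is centered Gaussian with covariance $Q_1C+Q_2\mathbb 1$, where
$$Q=\frac1N\sum_kv_k^2\,q(u_k).$$
Our expectation becomes $\mathbb E\,e^{\sum_k\psi(w_k)-N\Lambda_N(Q)/2}$, with $\Lambda_N(Q)=N^{-1}\log\det(1+\beta(Q_1C+Q_2\mathbb 1))$.

We may replace $\Lambda_N$ by $\Lambda$ at a cost $e^{o(N)}$. Indeed, $\Lambda_N(Q)-\Lambda(Q)\to0$ uniformly on $\{|v|^2\le MN\}$. The complement contributes at most $e^N\mathbb P(|v|^2>MN)$. For large $M$ this is negligible, since the event $|v|^2\le N$ already contributes $e^{-O(N)}$.

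The gradient of $\Lambda$ lies in $\mathcal D$. Clearly $\partial_1\Lambda\ge0$ and $\partial_2\Lambda\le\alpha\beta$. Also $\partial_1\Lambda\le\partial_2\Lambda$, because $\lambda$ has mean one and nonpositive covariance with any nonincreasing function of $\lambda$. By concavity,
$$\Lambda(Q)=\min_{\bar Q\in\mathcal D}\big[\bar Q\cdot Q+\Lambda^*(\bar Q)\big],$$
with the minimum attained at $\nabla\Lambda(Q)$. For fixed $\bar Q$,
$$\mathbb E_ve^{-N\bar Q\cdot Q/2}=\prod_k\big(1+\bar Q\cdot q(u_k)\big)^{-1/2}.\tag{8}$$
This gives the lower bound in (7).

For the upper bound, cover $\mathcal D$ by $O(N^2)$ closed squares of side $1/N$ in the nonnegative quadrant. In square $j$, let $\bar Q^j_-$ be the lower-left corner, and let $\bar Q^j$ minimize $\Lambda^*$ over its intersection with $\mathcal D$. Since $Q\ge0$,
$$e^{-N\Lambda(Q)/2}\le\sum_je^{-N[\bar Q^j_-\cdot Q+\Lambda^*(\bar Q^j)]/2}.$$
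Apply (8) to each term. As $q_1+q_2\le1$, replacing $\bar Q_-^j$ by $\bar Q^j$ costs at most $(1+1/N)^{N/2}$. This proves (7). ∎

### C.3 Law of the hidden units

We prove Theorem 2. For $0<\theta\le1$, apply (7) with Gaussian $u_k$, once to $\theta\psi$ and once to $0$. With Hoeffding's lemma, this gives
$$\frac1N\log\mathbb E_{\Pi_0}e^{\theta\sum_k\psi(w_k)}\le\max_{\bar Q\in\mathcal D}\Big\{\theta\,\mathbb E_{\mu_{\bar Q}}\psi-\frac{S(\bar Q)-\min S}2\Big\}+\frac{\theta^2}2+o(1).$$
Let $B=\max_{\mathcal M}\mathbb E_{\mu_{\bar Q}}\psi$. The map $\bar Q\mapsto\mu_{\bar Q}$ is continuous in total variation. Hence $\mathbb E_{\mu_{\bar Q}}\psi\le B+\delta/4$ on an open neighborhood of $\mathcal M$ that depends on neither $\psi$ nor $N$. Outside it, $S-\min S\ge\omega$ for some $\omega>0$.

For $\theta=\min(1,\omega/4,\delta/2)$, the right side is at most $\theta(B+\delta/2)+o(1)$. By Markov's inequality, the empirical average exceeds $B+\delta$ with $\Pi_0$-probability at most $e^{-N\theta\delta/2+o(N)}$. Apply the same argument to $-\psi$, and pass to $\Pi_y$ by Theorem 1(a). ∎

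### C.4 Saddle-point equation and sharpness of Theorem 1

For $0<t\le\alpha\beta$, define
$$Z(t)=\mathbb E_p(1+tV)^{-1/2},\qquad J(t)=\sup_{x\ge0}\big[\alpha\log(1+\beta x)-tx\big]=tT-\alpha-\alpha\log(tT/\alpha).$$
Up to an additive constant, $J-2\log Z$ equals
$$H(t)=tT-\alpha\log t-2\log Z(t).$$

For orthonormal noise, $\Lambda^*(\bar Q)=J(\bar Q_1)$ on $\mathcal D$. Since $q_2>0$, the minimizers of $S$ are the points $(t,t)$ with $t$ minimizing $H$. The formula for $H$ is strictly increasing for $t\ge\alpha\beta$, so these are its minimizers on $(0,\infty)$. They satisfy
$$t=\beta(\alpha-\chi),\qquad\chi=\mathbb E_{\mu_{(t,t)}}\frac{tV}{1+tV}\in(0,1).\tag{9}$$

Let $t,t'$ be minimizers at loads $\alpha<\alpha'$. Adding their two optimality inequalities gives $t\le t'$. The intervals spanned by the minimizers at different loads thus have disjoint interiors, and only countably many are not points.

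We now prove Theorem 1(c), using this source with zero labels. The density of $\mu_{(t,t)}$ relative to $p$ is $(1+tV(u))^{-1/2}/Z(t)$. It is even, continuous and bounded, and the statements below hold uniformly over minimizers.

- Let $\tau\to\infty$ and $\Delta/\tau\to\infty$. Then $V(0)\to1$ and $V(u)\to0$ for $u\ne0$. So $Z(t)\to1$, $\chi\to0$ and $t\to\alpha\beta$. The density at $u=0$ tends to $(1+\alpha\beta)^{-1/2}$.
- Let $\Delta=1$ and $\tau\to\infty$. Then $V\to1$ pointwise, so $Z(t)-(1+t)^{-1/2}\to0$. For each $\tau$ the density tends to $1/Z(t)$ as $|u|\to\infty$. By (9), this is at least $\sqrt{1+(\alpha-1)\beta}-o(1)$.

It remains to see these values in the kernel. The functions $\mathrm{erf}(bu)$, $b\in\mathbb R$, span a dense subspace of the odd functions in Gaussian $L^2$. Indeed, differentiating at $b=0$ shows that an odd function orthogonal to all of them is orthogonal to every odd monomial, hence zero.

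Choose a finite sum $\sum_i\theta_i\,\mathrm{erf}(b_iu)$ close to a normalized odd function supported where the density is near the desired value. Take target inputs $b_ie$. By Theorem 2, $\theta^\top K^W\theta/\theta^\top K_t\theta$ is then arbitrarily close to that value, with probability tending to one. ∎

## D The low-temperature limit

We prove Theorem 3. Constants may depend on $\Delta,\tau,\alpha$, but not on $\beta$.

### D.1 Variance of a saturated unit

We claim that, for some $c_0>0$ and all $u$,
$$V(u)\asymp\frac{e^{-u^2/A}}{1+u^2},\qquad q_2(u)\ge c_0V(u).\tag{10}$$
By symmetry take $h=\Delta u\ge0$, and let $X\sim\mathcal N(h,\tau^2)$. For $a>0$ and $d=1+2a\tau^2$, completing the square gives
$$\mathbb E\big[e^{-aX^2}F(X)\big]=d^{-1/2}e^{-ah^2/d}\,\mathbb EF(X'),\qquad X'\sim\mathcal N(h/d,\tau^2/d).$$
For $x\ge0$ we have $\mathrm{erfc}(x)\asymp e^{-x^2}/(1+x)$. Also $\mathrm{erfc}\le2$ and $\mathbb P(X<0)\le e^{-h^2/2\tau^2}$. Taking $a=2$ gives
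$$\mathbb E\,\mathrm{erfc}(X)^2\asymp e^{-2h^2/(1+4\tau^2)}(1+h)^{-2}.$$
Taking $a=1$ shows that $(\mathbb E\,\mathrm{erfc}X)^2$ and $q_1=\tau^2(\mathbb E\sigma'(X))^2$ are $O(e^{-2h^2/(1+2\tau^2)})$, which is of smaller order. This proves (10) for large $|u|$. On compact sets it follows from continuity and $q_2>0$, which holds because erf is not affine.

### D.2 Reduction to one order parameter

Let $\bar Q\in\mathcal M$ and $t=\bar Q_2$. By (10) and $\bar Q_1\le\bar Q_2$,
$$c_0(1+tV)\le1+\bar Q\cdot q\le1+tV,\qquad\text{so}\qquad \frac{d\mu_{\bar Q}}{dp}\le\frac{(1+tV)^{-1/2}}{\sqrt{c_0}\,Z(t)}.\tag{11}$$
Restricting the supremum defining $\Lambda^*$ to $Q_1=0$ gives $\Lambda^*(\bar Q)\ge J(t)$. Jensen's inequality gives $\Lambda^*(t',t')\le J(t')$ for every $t'\in(0,\alpha\beta]$. From $S(\bar Q)\le S(t',t')$ we obtain
$$H(t)\le H(t')+\log(1/c_0).\tag{12}$$

### D.3 The critical load

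Suppose first that $A>1$. As $V\le1$, we have $1+tV\ge(1+t)V$ and $Z(t)\ge(1+t)^{-1/2}$. The density in (11) is then at most $(c_0V)^{-1/2}$. This function is $p$-integrable by (10), which gives tightness.

Now let $A<1$. For $t\ge3$, let $U>0$ solve $(1+U^2)e^{U^2/A}=t$, so that $U^2\sim A\log t$ as $t\to\infty$. On $|u|\ge U$ the integrand of $Z(t)$ is of order one, and contributes $\asymp e^{-U^2/2}/U$. On $|u|\le U$ it contributes
$$\asymp t^{-1/2}\int_0^U(1+u)\,e^{(1/A-1)u^2/2}\,du\asymp e^{-U^2/2}/U .$$
Hence $Z(t)\asymp t^{-A/2}(\log t)^{-(1-A)/2}$, and
$$H(t)=(A-\alpha)\log t+(1-A)\log\log t+O(1),\qquad3\le t\le\alpha\beta.\tag{13}$$
For $t\le3$ we have $H(t)\ge-\alpha\log3$.

If $\alpha\le A$, then either $t\le3$, or (12) with $t'=3$ and (13) bound $t$ independently of $\beta$. The densities (11) are then uniformly bounded. This completes (b).

If $\alpha>A$, take $t'=\alpha\beta$ in (12). It gives $\log t\ge\log\beta-O(\log\log\beta)$, so $\log t\sim\log\beta$. Fix $0<\delta<1$. By (11) and the same integrals,
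$$\mu_{\bar Q}\big(u^2\ge(1+\delta)A\log t\big)\lesssim\frac{t^{-(1+\delta)A/2}}{Z(t)},\qquad \mu_{\bar Q}\big(u^2\le(1-\delta)A\log t\big)\lesssim\frac{t^{-A/2-\delta(1-A)/2}}{Z(t)}.$$
Both bounds tend to zero, which proves (a). ∎

## E Generalization error on the sign task

We prove Theorem 4. Write $x^j$ for the $j$-th coordinate vector, and define
$$O_s(w')=\frac1D\sum_{j\le D}s_j\,\sigma(w'\cdot x^j),\qquad\Omega=\frac1N\sum_k\mathbb E\big[\,|O_s(w_k')|\;\big|\;w_k\big].$$
For every $x$ we have $|D^{-1}\sum_js_jK^W(x^j,x)|\le\Omega$. The coefficients $(K^W+T_t)^{-1}y_t$ have $\ell^1$ norm at most $\beta_tP_t$. Expand the square in (4), drop the squared prediction and the posterior variance, and average over the test input. This gives
$$\epsilon\ge1-2\beta_tP_t\,\mathbb E\Omega-o(1).\tag{14}$$

*(a)* Put $\delta^2=\log(4\kappa^2D)/D$. When $w\sim p$, the coordinates of $w'$ are independent and symmetric. Hoeffding's inequality gives
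$$\mathbb P(|O_s|>\delta)\le2e^{-D\delta^2/2}=\frac1{\kappa\sqrt D}.$$
Applying (6) to $\psi(w)=\mathbb P(|O_s|>\delta\mid w)$ gives $\mathbb E\Omega\le\delta+D^{-1/2}+o(1)\le2\delta+o(1)$. Insert this in (14).

*(b)* When $w\sim\mu_{\bar Q}$, the pre-activation $w'\cdot x^j$ is $\eta us_j/\sqrt D$ plus a centered Gaussian of variance at most one. By Theorem 3(a), $\eta|u|/\sqrt D\to\infty$ in probability. Hence
$$\mathbb E\,\sigma(w'\cdot x^i)\,\sigma(w'\cdot x^j)-s_is_j\to0,$$
uniformly in $i$, $j$ and $\bar Q\in\mathcal M$. By Theorem 2, the entries of $K^W$ have the same iterated limit. For the kernel $s_is_j$, formula (4) equals $(1+\beta_tP_t)^{-2}+(1+\beta_tP_t)^{-1}$.

*(c)* Couple $ue+\xi\sim\mu_{\bar Q}$ with $ge+\xi\sim p$, using the same noise to form the target weights. The two values of $O_s$ differ by at most $2\min(1,|u-g|/\sqrt D)$. Under the prior, $\mathbb E|O_s|\le D^{-1/2}$. Tightness gives $\mathbb E_{\mu_{\bar Q}}|O_s|\to0$ as $D\to\infty$, uniformly in $\beta_s$ and $\bar Q\in\mathcal M$. Theorem 2 and (14) finish the proof. ∎

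## F Free energy of an extensive target

We prove Theorem 5. Let $\mathbb P$ be the joint law of $(W,W')$ with no data, under which the $w'_k$ are independent $\mathcal N(0,r^2\mathbb 1)$. Define
$$F(W)=\log\mathbb E\big[\det(1+\beta_t\hat K_t)^{-1/2}\,\big|\,W\big].$$
Since $\operatorname{Tr}\hat K\le P$, the determinant factor in (1) lies in $[(1+\beta)^{-P/2},1]$. Draw $W\sim\Pi_y$, and then $W'$ from the zero-label target posterior. By Theorem 1(a), this pair has density at most $e^{O(N)}$ relative to $\mathbb P$. Events of superexponentially small $\mathbb P$-probability are therefore negligible for it.

**Removing the target labels.** Let $Y=\mathbf 1^\top(\hat K_t+T_t)^{-1}\mathbf 1$, so $0\le Y\le\beta_tP_t$. Jensen's inequality gives
$$0\le\mathbb EF-Nf\le\tfrac12\mathbb EY,$$
with expectations over the pair just described.

Define $m$ and $\tilde\varphi_k$ with the parameters $(\Delta_t,r\tau_t)$, and put
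$$\bar m=\frac1N\sum_k|m(u'_k)|,\qquad\zeta=\frac1N\sum_k\operatorname{sign}(u_k')\,\tilde\varphi_k .$$
The function $m$ is odd and increasing. Choosing $v_k=\operatorname{sign}(u'_k)/(\bar m\sqrt N)$ in (3) thus gives $Y\le(1+\beta_t|\zeta|^2)/\bar m^2$.

Under $\mathbb P$ and given the $u_k'$, we have $\mathbb E|\zeta|^2\le P_t/N$, and $|\zeta|$ is $O(N^{-1/2})$-Lipschitz in the $\xi_k'$. Therefore $\mathbb P(|\zeta|>N^{1/8})\le e^{-cN^{5/4}}$ for large $N$.

If $\bar m<N^{-1/8}$, at least half of the $|m(u'_k)|$ are below $2N^{-1/8}$. Since $m$ has positive slope at zero, this has probability at most $2^N\,O(N^{-1/8})^{N/2}$.

Outside these two negligible events $Y=O(\sqrt N)$. Hence $f=\mathbb EF/N+o(1)$.

**Averaging the quenched noise weights.** Consider the gradient of $\log\det(1+\beta_t\Phi\Phi^\top/N)$ with respect to $\Phi$. Each singular value $s$ of $\Phi$ gives it a singular value $2\beta_ts/(N+\beta_ts^2)\le\sqrt{\beta_t/N}$. Its Frobenius norm is thus $O(1)$. The map $\xi'\mapsto\Phi$ is $2\tau_t\sqrt L$-Lipschitz. Consequently $F(u,\xi)$ is $O(1)$-Lipschitz in the source weights $\xi=(\xi_k)$, uniformly in $u=(u_k)$.

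Gaussian concentration gives $\mathbb E_\xi F=\log\mathbb E_\xi e^F+O(1)$. It also shows that the event $|F-\mathbb E_\xi F|>N^{3/4}$ is negligible. As $|F|=O(N)$,
$$f=\frac1N\,\mathbb E_{\Pi_y}\log\mathbb E_\xi e^{F(u,\xi)}+o(1).$$
The inner quantity has the form (7), with $\psi=0$, noise amplitude $r\tau_t$ and $u'_k\sim\mathcal N(\eta u_k,1-\eta)$. Therefore
$$f=\mathbb E_{\Pi_y}\mathcal F(\hat\mu)+o(1),\tag{15}$$
where $\hat\mu$ is the empirical law of the source units.

**Conclusion.** The functions of $u$ averaged in $\mathcal F$ are uniformly bounded and uniformly Lipschitz in $\bar Q$. Theorem 2, applied on a finite net of $\mathcal D_t$, gives the first limit in (a). With no source data, the law of large numbers gives $\mathcal F(p)$. The maximum defining $\mathcal F(p)$ is attained at some $\bar Q\ne0$, because $\Lambda_t^*(0)=\infty$. There the first term is negative and $\Lambda_t^*\ge0$, so $\mathcal F(p)<0$.

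For (b), choose $\bar Q=(\alpha_t\beta_t,\alpha_t\beta_t)$, where $\Lambda_t^*=0$. This gives
$$\mathcal F(\hat\mu)\ge\mathbb E_{\hat\mu}\log\mathbb E\Big[\big(1+\alpha_t\beta_t(q_1'+q_2')(u')\big)^{-1/2}\,\Big|\,u\Big].$$
For $\eta>0$, the function of $u$ on the right is bounded and tends to zero as $|u|\to\infty$. Theorems 2 and 3(a), together with (15) and $f\le0$, prove (b). ∎
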